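# Degree-Three Markov Models Can Approximate a Gaussian Better Than Any Sparse Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical model selection for a Gaussian vector is usually treated as covariance selection, so the model is Gaussian too. We show that this restriction can cost a polynomial factor in the number of edges when quality is measured by the area under the ROC curve (AUC) of the optimal detector. For all large $n$ and all $\varepsilon\in(0,1)$, we construct two Gaussian distributions on $n$ variables. The first has a non-Gaussian model of maximum degree three with AUC at most $1/2+\varepsilon$, while every Gaussian model with at most $cn\log n$ edges has AUC at least $1-\varepsilon$. The second, for any fixed $\gamma<1/3$, has a degree-three model with $1-\mathrm{AUC}\ge e^{-o(n)}$, uniformly in $\varepsilon$, while every Gaussian model with at most $n^{1+\gamma}$ edges has $1-\mathrm{AUC}\le\varepsilon$. With a weaker guarantee for the degree-three model, this separation extends to every $\gamma<1$. In a third example, $1-\mathrm{AUC}$ decays exponentially for all Gaussian trees and at most polynomially for a non-Gaussian tree. The Gaussian competitor may always choose both its graph and its parameters. All three covariance matrices are specially constructed and ill-conditioned.

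## I. Introduction

A sparse graphical model describes a high-dimensional distribution through a small number of local interactions. For Gaussian data, Dempster's covariance selection [1] gives the model on a prescribed graph that minimizes the Kullback-Leibler (KL) divergence. The Chow-Liu algorithm [2] finds the best tree for the same criterion.

Khajavi and Kuh [3] proposed to judge a model by how well an optimal detector can tell it from the true distribution. An AUC near $1/2$ indicates a good model, and an AUC near $1$ a poor one. In their examples, $1-\mathrm{AUC}$ for tree models decays exponentially with the dimension. They study models of higher order in [4]. In both papers, model selection for a Gaussian distribution is identified with the selection of a covariance matrix.

Earlier results support this identification. For Dempster's criterion, a Gaussian model is optimal on every graph. A theorem of Lieb [5] implies that Gaussian factors are optimal among product models for the Bhattacharyya coefficient. Sheng, Wu, Zhu, Chewi and Pooladian [6] prove that the best star model of a Gaussian in reverse KL divergence is Gaussian. Work on the cost of missing edges [7] and on sparsification [8] compares Gaussian distributions with Gaussian models.

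We ask the following question: *if a Gaussian distribution has a good sparse graphical model, must it have a good sparse Gaussian model, possibly on a different graph?*

The answer is no. The table summarizes our results. In each row we construct one Gaussian distribution on $n$ variables, with $n$ large and $\varepsilon\in(0,1)$ arbitrary.

| Result | One non-Gaussian model | Every Gaussian model |
|---|---|---|
| Theorem 3 | degree three: $\mathrm{AUC}\le\frac12+\varepsilon$ | at most $cn\log n$ edges: $1-\mathrm{AUC}\le\varepsilon$ |
| Theorem 4, for $0<\gamma<1$ and $\beta>\frac{1+3\gamma}{2}$ | degree three: $1-\mathrm{AUC}\ge\frac12e^{-n^\beta}$ | at most $n^{1+\gamma}$ edges: $1-\mathrm{AUC}\le\varepsilon$ |
| Theorem 6, for even $n$ | a tree: $1-\mathrm{AUC}\ge\frac{1}{20\sqrt{n\log n}}$ | any tree: $1-\mathrm{AUC}\le e^{-n/40}$ |

Since $\binom n2$ edges represent any Gaussian exactly, the range $\gamma<1$ cannot be enlarged. These are worst-case results that rely on widely separated scales. The condition number in Theorem 3 is at most $(n/\varepsilon)^{O(\log n)}$, and the other examples use scales that are exponential in a power of $n$. We claim no separation for well-conditioned covariances.

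The mechanism is that a Gaussian edge carries a single coefficient, whereas a general edge can carry a different coefficient at each scale of its two variables. The closest precedent we know is in decentralized control. Witsenhausen [9] showed that nonlinear strategies can beat linear ones in a Gaussian problem, and Mitter and Sahai [10] obtained an unbounded gain by quantization. We also borrow the bit-reversal point set of van der Corput [11], polynomial multiplication by evaluation and interpolation [12], and the decoding of integer combinations of lattice points as in compute-and-forward [13]. The lower bounds on the number of edges use Warren's method of counting sign patterns [14].

Section II sets up the detection problem. Section III proves an AUC bound that covers all sparse Gaussian models at once. Section IV gives the two main theorems, whose proofs are in the appendices. Section V treats trees, and Section VI concludes.

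## II. Detection Problem Framework

### A. Model selection problem

Throughout, $P$ is a nondegenerate zero-mean Gaussian distribution on $\mathbb R^n$ with density $p$. Logarithms are natural.

**Definition 1. Models on a graph.** A *model* on a graph $G$ with $n$ nodes is a distribution $Q$ whose density has the form
$$q(x)=\prod_C\phi_C(x_C),$$
where $C$ ranges over the cliques of $G$ and the factors $\phi_C$ are nonnegative and measurable. A *Gaussian model with $m$ edges* is a nondegenerate Gaussian distribution whose inverse covariance matrix has $m$ nonzero entries above the diagonal. ∎

**Remark:** Dempster's model $P_G$ has the same clique marginals as $P$. Hence the KL divergence satisfies
$$\mathcal D(P\|Q)=\mathcal D(P\|P_G)+\mathcal D(P_G\|Q)$$
for every model $Q$ on $G$ whose log-factors are $P$-integrable. This is why Dempster's criterion does not reward non-Gaussian models.

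### B. The AUC and its bounds

The detector observes one sample, drawn from $P$ under $\mathcal H_0$ and from $Q$ under $\mathcal H_1$. Let $L_0$ and $L_1$ be independent copies of the statistic $\log(q/p)$ under the two hypotheses. Then
$$\mathrm{AUC}=\Pr(L_1>L_0)+\tfrac12\Pr(L_1=L_0).$$
Write $\mathcal B(P,Q)=\int\sqrt{pq}$ for the Bhattacharyya coefficient. It cannot decrease when the same map is applied to both distributions.

**Proposition 1.** For every model, $1-\mathrm{AUC}\le\frac12\mathcal B(P,Q)^2$. If $q\le Cp$ everywhere, then $1-\mathrm{AUC}\ge 1/(2C)$ and $\mathcal D(Q\|P)\le\log C$.

*Proof.* By symmetry in the two samples,
$$1-\mathrm{AUC}=\frac12\iint\min\{p(x)q(x'),\,q(x)p(x')\}\,dx\,dx'.$$
The minimum is at most the geometric mean of its two arguments. If $q\le Cp$, it is at least $q(x)q(x')/C$. The KL bound is immediate. ∎

Our two main constructions use the following way of producing a model.

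**Lemma 1. Replacing the exponent.** Let $p\propto e^{f}$. Suppose that $|\tilde f-f|\le\xi$ on a set $\Omega$ with $P(\Omega)>0$, and that $\mathbf 1_\Omega e^{\tilde f}$ is a product of clique factors of $G$. Then $q\propto\mathbf 1_\Omega e^{\tilde f}$ is a model on $G$, and
$$q\le\frac{e^{2\xi}}{P(\Omega)}\,p.$$

*Proof.* We have $\mathbf 1_\Omega e^{\tilde f}\le e^\xi e^f$ and $\int_\Omega e^{\tilde f}\ge e^{-\xi}P(\Omega)\int e^f$. ∎

### C. Multivariate Gaussian models

Let $P$ and a Gaussian model $Q$ have covariances $\Sigma$ and $\Sigma'$. Following [3], let $\lambda_i$ be the eigenvalues of the correlation approximation matrix (CAM) $\Sigma\Sigma'^{-1}$. A Gaussian integration gives
$$\mathcal B(P,Q)^2\le\prod_i\frac{2\sqrt{\lambda_i}}{1+\lambda_i},\tag{1}$$
with equality when $Q$ has mean zero. This product is the Chernoff bound of [3]. Each factor is at most one, so
$$\mathcal B(P,Q)^2>\varepsilon\quad\Longrightarrow\quad\Lambda^{-1}\Sigma\preceq\Sigma'\preceq\Lambda\Sigma,\qquad\Lambda=4/\varepsilon^2.\tag{2}$$

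## III. An AUC Bound for All Sparse Gaussian Models

For a matrix $M$ and $\eta>0$, let $\Gamma_M$ be the law of $(u,v)$, where
$$v=Mu+\eta z$$
and $u,z$ are independent standard normal vectors. We say that a set $\mathcal M$ of matrices has *$T$ free entries* if there are $T$ positions at which every assignment of values in $[0,1/n]$ is attained by a member of $\mathcal M$.

We use Warren's theorem [14, Theorem 3] in the following form. If $s\ge k$, then $s$ real polynomials of degree at most $D$ in $k$ variables realize at most $(4eDs/k)^k$ sign vectors in $\{-1,1\}^s$.

**Lemma 2. Counting bound.** Fix a surjective linear map $x\mapsto(u,v)$ on $\mathbb R^n$. Let $\mathcal M$ have $T$ free entries, let $n+m\le T/2$, let $\varepsilon\in(0,1)$, and put
$$\eta=\frac{\varepsilon^2}{100\,n^7}.\tag{3}$$
There is an $M\in\mathcal M$ such that, under every Gaussian model on $n$ nodes with at most $m$ edges, the law $\Gamma'$ of $(u,v)$ satisfies $\mathcal B(\Gamma_M,\Gamma')^2\le\varepsilon$.

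Consequently, if $(u,v)\sim\Gamma_M$ under $P$, then every such model has $1-\mathrm{AUC}\le\varepsilon$.

*Proof.* Put $R=12n^6$. For each assignment of values $j/(nR)$, $0\le j<R$, to the free entries, choose one member of $\mathcal M$. This gives $R^T$ candidates. Say that a model *covers* the candidate $M$ if $\mathcal B(\Gamma_M,\Gamma')^2>\varepsilon$. We show that some candidate is not covered.

**Step 1:** Suppose that a model covers $M$. Write $\operatorname{Cov}'$ for covariance under the model, and let $M'=\operatorname{Cov}'(v,u)\operatorname{Cov}'(u)^{-1}$ be its regression matrix. Under the model, $v-M'u$ is uncorrelated with $u$. Together with (2), this gives
$$
\begin{aligned}
\Lambda^{-1}(M'-M)(M'-M)^{\mathsf T}
&\preceq(M'-M)\operatorname{Cov}'(u)(M'-M)^{\mathsf T}\\
&\preceq\operatorname{Cov}'(v-Mu)\preceq\Lambda\eta^2I.
\end{aligned}
$$
Therefore
$$\|M'-M\|\le\Lambda\eta<\frac1{2nR}.\tag{4}$$

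**Step 2:** Fix the graph of the model. Its inverse covariance $K$ has at most $n+m\le T/2$ parameters. Write $u=Ax$ and $v=A'x$. Then
$$M'=A'\operatorname{adj}(K)A^{\mathsf T}\big(A\operatorname{adj}(K)A^{\mathsf T}\big)^{-1}.$$
Each entry of $M'$ is thus a ratio of polynomials of degree at most $n^2$ in the parameters. The denominator $\det(A\operatorname{adj}(K)A^{\mathsf T})$ is positive.

Compare each free entry of $M'$ with the $R$ thresholds $(j+\frac12)/(nR)$. The outcomes are the signs of $TR$ polynomials of degree at most $n^2$. If the model covers $M$, then by (4) these signs are nonzero and determine $M$. Since $T\le n^2$, Warren's theorem shows that the models on one graph cover at most $(11n^4R)^{T/2}$ candidates.

**Step 3:** There are at most $n^{2m}\le n^T$ graphs. The number of covered candidates is therefore at most $(11n^6R)^{T/2}<R^T$.

The last assertion follows from $\mathcal B(P,Q)\le\mathcal B(\Gamma_M,\Gamma')$ and Proposition 1. ∎

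## IV. AUC Bounds for Models of Degree Three

By Lemma 2, it suffices to make a sparse graph carry many more free coefficients than it has edges. We do this in two ways.

### A. A model with AUC close to one half

Let $\psi(x)=x\bmod h$ be a sawtooth function. If $x,x'$ lie in one period of $\psi$, and so do $y,y'$, then
$$(x'-x)(y'-y)=\psi(x')\psi(y')-\psi(x')\psi(y)-\psi(x)\psi(y')+\psi(x)\psi(y).$$
The function $\psi$ is bounded by $h$, however large its argument is. We may therefore evaluate the four terms on approximate copies of the variables, and so move them to other edges, with a small error. We choose a graph on which each edge can be used in this way at order $\log n$ different scales.

**Theorem 3. Separation between AUC one half and AUC one.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$ and every $\varepsilon\in(0,1)$, there is a Gaussian distribution $P$ on $\mathbb R^n$ such that:

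1. Some model $Q$ on a graph of maximum degree three, with factors on nodes and edges only, satisfies $q\le(1+\varepsilon)p$. In particular,
$$\mathrm{AUC}\le\tfrac12+\varepsilon\qquad\text{and}\qquad\mathcal D(Q\|P)\le\varepsilon.$$
2. Every Gaussian model with at most $cn\log n$ edges has $\mathrm{AUC}\ge1-\varepsilon$.

The covariance of $P$ has condition number at most $(n/\varepsilon)^{O(\log n)}$.

*Proof.* See Appendix A. ∎

### B. Polynomial separation

The second construction stores the coordinates as coefficients of polynomials, with each coefficient much smaller than the previous one. Reducing the values of such a polynomial modulo a suitable number brings the large coefficients down to nearly the size of a chosen one. The smaller coefficients remain negligible. The product of two chosen coefficients is then the leading coefficient of a product of polynomials, and it can be interpolated from pointwise products. The same pointwise products serve every pair of coefficients.

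The reduction is consistent only on an event of small probability. That probability, however, does not depend on the accuracy required.

**Theorem 4. Polynomial separation in the number of edges.** Fix $0<\gamma<1$ and $\beta>(1+3\gamma)/2$. For all $n\ge n_0(\gamma,\beta)$ and every $\varepsilon\in(0,1)$, there is a Gaussian distribution $P$ on $\mathbb R^n$ such that:

1. Some model $Q$ on a graph of maximum degree three satisfies $q\le e^{n^\beta}p$. In particular,
$$1-\mathrm{AUC}\ge\tfrac12e^{-n^\beta}\qquad\text{and}\qquad\mathcal D(Q\|P)\le n^\beta.$$
2. Every Gaussian model with at most $n^{1+\gamma}$ edges has $1-\mathrm{AUC}\le\varepsilon$.

*Proof.* See Appendix B. ∎

The bounds in the first part do not involve $\varepsilon$. A degree-three model can therefore have a larger $1-\mathrm{AUC}$, by any prescribed factor, than all Gaussian models with $n^{1+\gamma}$ edges. When $\gamma<1/3$, we may take $\beta<1$ and $\varepsilon=e^{-n}$, which gives the next result.

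**Corollary 5.** For $0<\gamma<1/3$, there are Gaussian distributions $P_n$ and degree-three models $Q_n$ with
$$\mathcal D(Q_n\|P_n)=o(n)\qquad\text{and}\qquad1-\mathrm{AUC}\ge e^{-o(n)},$$
although, for large $n$, every Gaussian model of $P_n$ with at most $n^{1+\gamma}$ edges has $1-\mathrm{AUC}\le e^{-n}$. ∎

**Remark:** Theorems 3 and 4 also hold against Gaussian models with hidden nodes, provided that all edges are counted. Isolated hidden nodes can be discarded, which leaves at most $n+2m$ nodes. Applying Lemma 2 with $n+2m$ in place of $n$ changes only the constants in the statements.

## V. Tree Approximation Example

Let $n=2r$. Consider $r$ pairs of sensors in which the second sensor of each pair has a common offset $Y$:
$$A_k\sim\mathcal N(0,4),\qquad B_k=Y+A_k+Z_k,\qquad k=1,\dots,r.$$
Here $Z_k\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,S^2)$ with $S=e^n$. The variables $A_k$, $Z_k$ and $Y$ are independent. Let $P$ be the law of $(A,B)$. The vector $B$ alone is equicorrelated, as in the Toeplitz example of [3].

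**Theorem 6. Exponential and polynomial decay for trees.** For all large even $n$, every Gaussian tree model of $P$ has $1-\mathrm{AUC}\le e^{-n/40}$. Some non-Gaussian tree model has
$$1-\mathrm{AUC}\ge\frac1{20\sqrt{n\log n}}.$$

*Proof.* **Step 1: The non-Gaussian tree.** Put $h=10\sqrt{\log n}$, and let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Replace $Y$ by a variable on $h\mathbb Z$ with probabilities proportional to $\varphi_S$. The normalizing sum is at least $1/h$ by Poisson summation. Then condition on $|A_k+Z_k|<h/2$ for all $k$. This event has probability at least $1-ne^{-h^2/40}\ge1/2$.

Write $[b]$ for the point of $h\mathbb Z$ nearest to $b$. The resulting density is
$$q(a,b)\propto\varphi_S([b_1])\prod_{k<r}\mathbf 1\{[b_k]=[b_{k+1}]\}\prod_{k\le r}\varphi_2(a_k)\,\varphi_1(b_k-[b_k]-a_k).$$
It factorizes on the path $B_1,\dots,B_r$ with each $A_k$ attached to $B_k$.

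Under $P$, the conditional law of $Y$ given $(A,B)$ is normal with variance $1/(r+S^{-2})$. With $y=[b_1]$, Bayes' rule gives
$$q(a,b)\le2h\,\varphi_S(y)\,p(a,b\mid y)=2h\,p(y\mid a,b)\,p(a,b)\le h\sqrt n\;p(a,b).$$
Proposition 1 yields the second claim.

**Step 2: Edges between the two groups.** Let $J$ and $K$ be the inverse covariances of $P$ and of a Gaussian tree model. Write $J(x)=x^{\mathsf T}Jx$, and likewise for $K$. Then
$$J(a,b)=\tfrac14|a|^2+\min_y\big(y^2/S^2+|b-a-y\mathbf 1|^2\big).$$
Put $\Lambda=e^{n/4}$. If a CAM eigenvalue lies outside $[1/\Lambda,\Lambda]$, then (1) gives $\mathcal B^2\le2e^{-n/8}$ and we are done. So assume $J/\Lambda\preceq K\preceq\Lambda J$. The vector $w=(0,\mathbf 1)$ then satisfies $K(w)\le\Lambda/S^2$.

Consider a tree edge joining an $A$-node $i$ to a $B$-node $j$. Delete it, and let $w'$ be the restriction of $w$ to the component of $i$. Since $w_i=0$, we have $w'^{\mathsf T}K(w-w')=0$. Hence $K(w')\le K(w)$, and so $J(w')\le\Lambda^2/S^2$.

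If $w'$ were nonzero, its $B$-coordinates would include both a one and a zero, which forces $J(w')\ge1/2$. Thus $w'=0$, and
$$|K_{ij}|=|(Kw)_i|\le\sqrt{K_{ii}\,K(w)}\le2\Lambda/S.\tag{5}$$

**Step 3: The CAM eigenvalues.** Let $W=\{(a,a):\sum_ka_k=0\}$, a subspace of dimension $r-1$. For $x=(a,a)\in W$, put $\bar x=(a,-a)$. Then $J(x)=|x|^2/8$ and $J(\bar x)=17J(x)$. By (5), for large $n$,
$$K(\bar x)\le K(x)+8n\Lambda|x|^2/S\le2K(x).\tag{6}$$

Suppose that fewer than $r-1$ eigenvalues of the CAM $J^{-1}K$ lie outside $(1/2,2)$. By counting linear constraints, there is a nonzero $x\in W$ such that $x$ is $J$-orthogonal to the eigenvectors with $\lambda\ge2$, and $\bar x$ is $J$-orthogonal to those with $\lambda\le1/2$. Then
$$K(x)\le2J(x)\qquad\text{and}\qquad K(\bar x)\ge\tfrac{17}2J(x),$$
which contradicts (6). Hence (1) gives $\mathcal B^2\le(2\sqrt2/3)^{r-1}\le e^{-n/40}$ for large $n$. ∎

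## VI. Conclusion

Under the AUC criterion, model selection for Gaussian data does not reduce to covariance selection, even when the Gaussian model may use another graph with many more edges. The loss can be a factor of order $\log n$ in the number of edges when the non-Gaussian model is nearly undetectable. It can be a factor $n^\gamma$, for any $\gamma<1/3$, when that model has vanishing reverse KL divergence per variable. Exponential decay of $1-\mathrm{AUC}$ for all Gaussian trees also does not imply exponential decay for all trees.

We do not know whether the factor $\log n$ in Theorem 3 or the exponent $1/3$ in Corollary 5 is optimal. We also leave open whether a superlinear separation is possible with a condition number polynomial in $n$.

## References

[1] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, pp. 157–175, 1972.

[2] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, pp. 462–467, 1968.

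[3] N. Tafaghodi Khajavi and A. Kuh, "The quality of the covariance selection through detection problem and AUC bounds," arXiv:1605.05776, 2016.

[4] N. Tafaghodi Khajavi and A. Kuh, "The goodness of covariance selection problem from AUC bounds," arXiv:1608.07015, 2016.

[5] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers," *Invent. Math.*, vol. 102, pp. 179–208, 1990.

[6] S. Sheng, B. Wu, B. Zhu, S. Chewi and A.-A. Pooladian, "Theory and computation for structured variational inference," arXiv:2511.09897, 2025.

[7] V. Jog and P.-L. Loh, "On model misspecification and KL separation for Gaussian graphical models," arXiv:1501.02320, 2015.

[8] I. Echave-Sustaeta Rodríguez, A. Abiad and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154, 2026.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, pp. 131–147, 1968.

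[10] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[11] J. G. van der Corput, "Verteilungsfunktionen I," *Proc. Akad. Wet. Amsterdam*, vol. 38, pp. 813–821, 1935.

[12] A. L. Toom, "The complexity of a scheme of functional elements realizing the multiplication of integers," *Dokl. Akad. Nauk SSSR*, vol. 150, pp. 496–498, 1963.

[13] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, pp. 6463–6486, 2011.

[14] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

## Appendix A: Proof of Theorem 3

Choose $N=2^d$ with $2N\le n<4N$. We use $2N$ nodes. The others are isolated, and are independent standard normal variables under both $P$ and $Q$. With $\eta$ as in (3), put
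$$\delta=\Big(\frac{\varepsilon\eta^2}{10n^3}\Big)^3,\qquad U=\delta^{-1/6}.$$

**Step 1: The graph.** Take two paths $x_0,\dots,x_{N-1}$ and $y_0,\dots,y_{N-1}$. Join $x_t$ to $y_{t^*}$, where $t^*$ is obtained by reversing the $d$ binary digits of $t$. The maximum degree is three.

For $1\le i<N$, define the *level* $\ell(i)\in\{1,\dots,d\}$ by requiring $i$ to be an odd multiple of $2^{d-\ell(i)}$. Introduce the coordinates
$$u_0=x_0,\qquad v_0=y_0,\qquad u_i=\frac{x_i-x_{i-1}}{\delta^{\ell(i)}},\qquad v_i=\frac{y_i-y_{i-1}}{\delta^{\ell(i)}}.$$
Let $u^{(l)}$ and $v^{(l)}$ be the vectors of coordinates of level $l$. Each has dimension $2^{l-1}$.

**Step 2: The Gaussian distribution.** For $1\le l<d/2$, let $M_l$ be a $2^{d-l-1}\times2^{l-1}$ matrix with orthonormal columns. Under $P$, set
$$v^{(d-l)}=M_lu^{(l)}+\eta z^{(l)}.$$
All the $u_i$, the remaining $v_j$, and the entries of the $z^{(l)}$ are independent standard normal variables. Every $u_i$ and $v_j$ has variance at most two. The covariance of $(x,y)$ has condition number at most $(n/\eta)^{O(1)}\delta^{-2d}$, which is $(n/\varepsilon)^{O(\log n)}$.

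The upper half of $M_l$ has $N/8$ entries. Any such block $B$ with entries in $[0,1/n]$ has norm less than one. The lower half has at least $2^{l-1}$ rows, so we can complete $B$ to orthonormal columns with $(I-B^{\mathsf T}B)^{1/2}$ and zero rows. The block-diagonal matrices $M=\bigoplus_lM_l$ therefore have
$$T=\Big\lfloor\frac{d-1}2\Big\rfloor\frac N8$$
free entries.

For a small absolute constant $c$ and large $n$, we have $n+cn\log n\le T/2$. Apply Lemma 2 to the coordinates $(u^{(l)},v^{(d-l)})_{l<d/2}$, whose definition does not depend on $M$. It provides an $M$ for which the second part of the theorem holds. Fix this $M$.

Since $M_l^{\mathsf T}M_l=I$, we have $p\propto e^f$ with
$$f=f_0+\eta^{-2}\sum_{i,j}M_{ji}\,u_iv_j.\tag{7}$$
Here $f_0$ is a linear combination of the squares $u_i^2$ and $v_j^2$, so it is a sum of node and edge functions. The sum in (7) has at most $n^2/4$ terms. Each of them has $|M_{ji}|\le1$ and $\ell(i)+\ell(j)=d$.

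**Step 3: The set $\Omega$.** For each level $l$, put $h_l=\delta^{l-1/2}$. Cut the real line into *$l$-cells* at the points of $\theta_l+h_l\mathbb Z$, where the offsets $\theta_l$ are chosen below. Define $\Omega$ by the following conditions for all $1\le i<N$:

- $|u_i|\le U$ and $|v_i|\le U$.
- For every $l\le\ell(i)$, the points $x_{i-1},x_i$ lie in the same $l$-cell, and so do $y_{i-1},y_i$.

The indicator of $\Omega$ is a product of edge functions.

By Chebyshev's inequality, the first condition fails with probability at most $2n/U^2$. Suppose that it holds, and choose each $\theta_l$ uniformly in $[0,h_l)$. A step of level at least $l$ crosses the boundary of an $l$-cell with probability at most $U\delta^l/h_l=\delta^{1/3}$. Hence some fixed offsets give
$$P(\Omega^c)\le(2n+nd)\,\delta^{1/3}\le\varepsilon/10.$$

**Step 4: Moving the products to the matching edges.** Define
$$\psi_l(x)=\delta^{-l}\big((x-\theta_l)\bmod h_l\big)\in[0,\delta^{-1/2}).$$
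For $i$ of level $l$, consider the integer intervals
$$I_i^0=[i-2^{d-l},\,i),\qquad I_i^1=[i,\,i+2^{d-l}).$$
Each consists of the indices with prescribed leading $l$ binary digits.

All steps inside $I_i^0\cup I_i^1$, other than step $i$, have level greater than $l$. On $\Omega$, the points $x_t$ with $t\in I_i^0\cup I_i^1$ therefore lie in one $l$-cell, and
$$\psi_l(x_i)-\psi_l(x_{i-1})=u_i,\qquad|\psi_l(x_t)-\psi_l(x_{i-1+\sigma})|\le NU\delta\quad(t\in I_i^\sigma).\tag{8}$$
The same statements hold for $y$ and $v$.

Now let $\ell(i)=l$ and $\ell(j)=d-l$. For $\sigma,\tau\in\{0,1\}$, exactly one index $t=t(\sigma,\tau)$ satisfies $t\in I_i^\sigma$ and $t^*\in I_j^\tau$. Indeed, these conditions prescribe its leading $l$ digits and its trailing $d-l$ digits. Put
$$F_{ij}=\sum_{\sigma,\tau}(-1)^{\sigma+\tau}\,\psi_l\big(x_{t(\sigma,\tau)}\big)\,\psi_{d-l}\big(y_{t(\sigma,\tau)^*}\big).$$
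This is a sum of four edge functions.

By (8), replacing the two arguments by $x_{i-1+\sigma}$ and $y_{j-1+\tau}$ turns $F_{ij}$ into exactly $u_iv_j$. The replacement changes each of the four products by at most $2NU\delta^{1/2}\le n\delta^{1/3}$. Thus
$$|F_{ij}-u_iv_j|\le4n\delta^{1/3}\qquad\text{on }\Omega.$$

Let $\tilde f$ be (7) with $F_{ij}$ in place of $u_iv_j$. On $\Omega$, we have $|\tilde f-f|\le n^3\eta^{-2}\delta^{1/3}=\varepsilon/10$. Lemma 1 gives a model with
$$q\le\frac{e^{\varepsilon/5}}{1-\varepsilon/10}\,p\le(1+\varepsilon)p.$$
Proposition 1 completes the proof. ∎

## Appendix B: Proof of Theorem 4

**Step 1: Parameters.** Choose $\kappa\in(\gamma,1)$ with $(1+3\kappa)/2<\beta$. Choose $\mu>0$ slightly smaller than $(1-\kappa)/2$, and then a large integer $b$, so that
$$2\mu+2\kappa>1+\gamma,\qquad\mu+2\kappa<\beta,\qquad2\mu+\kappa\Big(1+\frac1{\log_2b}\Big)<1.\tag{9}$$
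These constants depend only on $\gamma$ and $\beta$.

Let $L=b^k$ be the largest power of $b$ not exceeding $n^\kappa$, and let $s=\lceil n^\mu\rceil$. We use the exponent set and the evaluation grid
$$\mathcal A=\{0,\dots,b-1\}^k,\qquad\mathcal E=\{0,\dots,2b-2\}^k.$$
They satisfy $|\mathcal A|=L$ and $E:=|\mathcal E|\le L^{1+1/\log_2b}$.

The *level* of an exponent is $\ell(\alpha)=\sum_i\alpha_ib^{i-1}$. This function is additive and maps $\mathcal A$ bijectively onto $\{0,\dots,L-1\}$.

Put $H=L(2b)^{bk}$ and $U=2\sqrt n$. For $t\in\mathcal E$, the monomials $t^\alpha$ are nonnegative integers with $\sum_{\alpha\in\mathcal A}t^\alpha\le H$. Also $\log H=O(\log n)$. With $\eta$ as in (3), choose $\delta>0$ so small that
$$n^2\eta^{-2}EH^3U\delta^{1/2}\le\tfrac14.\tag{10}$$

**Step 2: The input nodes.** Let $w=(u,v)\sim\Gamma_M$, where $M$ is an $sL\times sL$ matrix with entries in $[0,1/n]$. There are $T=(sL)^2$ free entries. By (9), for large $n$ we have $2sL\le n$ and $n+n^{1+\gamma}\le T/2$.

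Choose $M$ by Lemma 2. The second part of the theorem then holds for every $P$ whose first $2sL$ coordinates are $w$.

Since $\|M\|\le1$, every coordinate of $w$ has variance at most two. The entries of its inverse covariance $J$ are at most $2\eta^{-2}$ in absolute value. Split $w$ into $2s$ groups $(w_{g,\alpha})_{\alpha\in\mathcal A}$, and define
$$F_g(t)=\sum_{\alpha\in\mathcal A}\delta^{\ell(\alpha)}w_{g,\alpha}\,t^\alpha.$$

**Step 3: The graph and the Gaussian distribution.** We evaluate $F_g$ on $\mathcal E$ one variable at a time. There are $k$ passes, and each forms at most $E$ linear combinations of $b$ earlier values. This gives a linear circuit of size $O(kbE)$ for each group.

For each ordered pair $(g,g')$, including $g=g'$, and each $t\in\mathcal E$, create two output nodes. The node $x_{g,g',t}$ is a copy of $F_g(t)$, and $y_{g,g',t}$ is a copy of $F_{g'}(t)$. Join them by an edge.

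The circuit can be laid out with maximum degree three. Attach a path of copies to each input and to each sum. Every copy has one spare edge, which serves one use of its value. For each addition, create two new nodes holding the scaled operands, and join them and their sum in a triangle. Each corner of the triangle has one further neighbor. The output nodes are copies whose spare edge is the joining edge above.

The number of nodes is $O(skbE+s^2E)$, which is $o(n)$ by (9). Add isolated standard normal nodes, under both $P$ and $Q$, to reach $n$ nodes.

Under $P$, each non-input circuit node equals the prescribed linear function of its parents plus $\sigma$ times an independent standard normal noise. Choose $\sigma>0$ so small that every output is within $\delta^L$ of its exact value whenever all these noises are at most $U$ in absolute value.

Then $P$ is a nondegenerate Gaussian distribution, and $p\propto e^f$ with
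$$f=f_0-\tfrac12w^{\mathsf T}Jw,\tag{11}$$
where $f_0$ is a sum of clique functions. It remains to replace the dense quadratic form.

**Step 4: The set $\Omega$.** Put $h_l=\delta^{l-1/2}$ for $0\le l<L$. Given offsets $\theta_{g,\alpha,l}$, define $\Omega$ by the following conditions:

- All inputs and all standardized noises are at most $U$ in absolute value.
- Whenever $\ell(\alpha)<l<L$, the number $\delta^{\ell(\alpha)}w_{g,\alpha}$ is within $h_l/(4H)$ of $\theta_{g,\alpha,l}+h_l\mathbb Z$.

Each condition involves a single clique.

The first condition has probability at least $1-2n/U^2=1/2$. The second consists of at most $sL^2$ constraints. If the offsets are independent and uniform on $[0,h_l)$, then at every fixed point these constraints hold independently, each with probability $1/(2H)$. Hence some fixed offsets give
$$P(\Omega)\ge\tfrac12(2H)^{-sL^2}.\tag{12}$$
This bound does not depend on $\varepsilon$, $\eta$ or $\delta$.

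**Step 5: Extracting one level.** Let $\langle x\rangle_h$ be the residue of $x$ modulo $h$ in $[-h/2,h/2)$. Define
$$\psi_{g,l,t}(x)=\delta^{-l}\Big\langle x-\sum_{\ell(\alpha)<l}\theta_{g,\alpha,l}\,t^\alpha\Big\rangle_{h_l}.$$

Fix a point of $\Omega$. For $\ell(\alpha)<l$, put
$$\rho_{g,\alpha,l}=\big\langle\delta^{\ell(\alpha)}w_{g,\alpha}-\theta_{g,\alpha,l}\big\rangle_{h_l},$$
so that $|\rho_{g,\alpha,l}|\le h_l/(4H)$. Let $\alpha_l$ be the exponent of level $l$, and define the polynomial
$$R_{g,l}(t)=w_{g,\alpha_l}\,t^{\alpha_l}+\delta^{-l}\sum_{\ell(\alpha)<l}\rho_{g,\alpha,l}\,t^\alpha.$$

Let $x$ be any output copy of $F_g(t)$. Because the $t^\alpha$ are integers,
$$x-\sum_{\ell(\alpha)<l}\theta_{g,\alpha,l}\,t^\alpha\equiv\delta^l\big(R_{g,l}(t)+\zeta\big)\pmod{h_l}.$$
The error $\zeta$ collects the terms of level greater than $l$ and the circuit noise, so $|\zeta|\le HU\delta+\delta\le2HU\delta$. By (10),
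$$|R_{g,l}(t)|+|\zeta|\le\tfrac14\delta^{-1/2}+3HU<\tfrac12\delta^{-1/2}.$$
The right side of the congruence is therefore already the centered residue. We conclude that
$$|\psi_{g,l,t}(x)-R_{g,l}(t)|\le2HU\delta,\qquad|\psi_{g,l,t}(x)|,\ |R_{g,l}(t)|\le\tfrac12\delta^{-1/2}.\tag{13}$$

**Step 6: Interpolating the products.** Fix $(g,\alpha)$ and $(g',\alpha')$, with levels $l=\ell(\alpha)$ and $l'=\ell(\alpha')$. The coefficient of $t^{\alpha+\alpha'}$ in $R_{g,l}R_{g',l'}$ is exactly $w_{g,\alpha}w_{g',\alpha'}$. Indeed, any contributing pair of exponents has levels at most $l$ and $l'$, and these levels sum to $l+l'$. The pair must therefore be $(\alpha,\alpha')$.

The product has degree at most $2b-2$ in each variable. Lagrange interpolation on $\mathcal E$ gives constants $c_{\alpha+\alpha',t}$ such that
$$w_{g,\alpha}w_{g',\alpha'}=\sum_{t\in\mathcal E}c_{\alpha+\alpha',t}\,R_{g,l}(t)\,R_{g',l'}(t).$$
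In one variable, each Lagrange polynomial has a nonzero integer denominator, and the coefficients of its numerator are at most $(2b-1)!$ in absolute value. Hence $|c_{\alpha+\alpha',t}|\le(2b)^{2bk}\le H^2$.

Now put
$$\Phi_{g,\alpha;g',\alpha'}=\sum_{t\in\mathcal E}c_{\alpha+\alpha',t}\;\psi_{g,l,t}(x_{g,g',t})\;\psi_{g',l',t}(y_{g,g',t}).$$
This is a sum of edge functions. By (13),
$$|\Phi_{g,\alpha;g',\alpha'}-w_{g,\alpha}w_{g',\alpha'}|\le2EH^3U\delta^{1/2}\qquad\text{on }\Omega.$$

Let $\tilde f$ be (11) with every product in $w^{\mathsf T}Jw$ replaced by the corresponding $\Phi$. There are at most $n^2$ products, so (10) gives
$$|\tilde f-f|\le2n^2\eta^{-2}EH^3U\delta^{1/2}\le\tfrac12\qquad\text{on }\Omega.$$
By Lemma 1 and (12), there is a model on our graph with
$$q\le2e\,(2H)^{sL^2}p.$$
The logarithm of this factor is $O(n^{\mu+2\kappa}\log n)$. By (9), it is at most $n^\beta$ for all $n\ge n_0(\gamma,\beta)$. Proposition 1 completes the proof. ∎
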